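# A Sharp Morse–Sard Theorem for Semi-Infinite Programming with Arbitrary Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimensions in which Sard's theorem holds for semi-infinite programs with $n$ variables and an arbitrary compact index set in $\mathbb R^m$. For $C^\infty$ data, the extended Mangasarian–Fromovitz constraint qualification is guaranteed on the whole feasible set, for almost every right-hand side, exactly when $m=1$, $n\le2$ or $n+m\le5$. For real analytic data the last condition becomes $n+m\le6$. The same conditions, with $n-1$ in place of $n$, characterize when the Karush–Kuhn–Tucker values always form a null set. Outside the analytic range there are counterexamples with a single polynomial constraint. We also find the largest possible Hausdorff dimension of the set of these values. As a complement, every compact index set has a discretization with $O(\epsilon^{-m/2})$ points that is $\epsilon$-accurate for all constraints with given bounds on the index gradient and its Lipschitz constant.

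## 1 Introduction

The subject of this paper is the problem

$$SIP:\qquad \min_{x\in\mathbb R^n} f(x)\quad s.t.\quad g(x,y)\le0\quad\text{for all }y\in Y,$$

where $Y\subset\mathbb R^m$ is compact. Such problems arise in Chebyshev approximation, design centering and robust optimization, see [11].

The adaptive convexification algorithm of Floudas and Stein [8] treats $SIP$ with feasible iterates when $Y$ is an interval. Steuermann [19] and Stein and Steuermann [18] removed all assumptions on the dimension and shape of $Y$. Their algorithms stop at approximately stationary points in the sense of John. At such a point the multiplier of the objective may vanish, and then the stopping test says nothing about $f$. This is excluded by the Extended Mangasarian–Fromovitz Constraint Qualification (EMFCQ), under which John points are Karush–Kuhn–Tucker (KKT) points.

For finitely many smooth constraints, Sard's theorem supplies a constraint qualification for almost every right-hand side [17]. This remedy suits feasible point methods, because replacing $g\le0$ by $g\le b$ with $b<0$ preserves feasibility for the original problem, cf. [12]. We ask whether it remains available for arbitrary index sets.

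Most known results need structure in $Y$. Rifford [16] and Barbet, Dambrine, Daniilidis and Rifford [2] treat compact manifolds. Countable compact sets are treated in [1, 2], and semi-algebraic programs in [5]. For arbitrary compact sets the classical case is the distance function, which corresponds to $n=m$ and $g(x,y)=-\|x-y\|^2$. Ferry [7] proved that its critical values form a null set for $n\le3$ and gave a counterexample for $n=4$. Fu [9] sharpened the positive result, and [14, 15] contain related theorems for d.c. functions in the plane and for other metrics.

We work under two assumptions.

**Assumption 1.** *The index set $Y\subset\mathbb R^m$ is non-empty and compact.*

**Assumption 2.** *The functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times V\to\mathbb R$ are of class $C^\infty$, where $V\supset Y$ is open.*

We call such data *smooth*, and *analytic* if $f$ and $g$ are real analytic. The set $V$ need not be connected. Hence problems with finitely many constraints are included: translate their index sets so that they become disjoint. Let $\mathcal K$ be the set of values of $f$ at the KKT points of $SIP$.

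**Theorem 1.1.** *Fix $n,m\ge1$.*

*(i) The set $\mathcal K$ has Lebesgue measure zero for all $Y$ and all smooth data if and only if*
$$m=1\quad\text{or}\quad n\le3\quad\text{or}\quad n+m\le6.$$

*(ii) The set $\mathcal K$ has Lebesgue measure zero for all $Y$ and all analytic data if and only if*
$$m=1\quad\text{or}\quad n\le3\quad\text{or}\quad n+m\le7.$$

*In all other dimensions there is a problem with $[0,1]\subset\mathcal K$ and linear $f$, where $g$ is smooth in case (i) and a polynomial in case (ii).*

**Theorem 1.2.** *Consider constraints $g_j(x,y)\le b_j$ for $y\in Y_j$, $j=1,\dots,p$, with $x\in\mathbb R^n$ and compact sets $Y_j\subset\mathbb R^m$. For almost every $b\in\mathbb R^p$, EMFCQ holds at every feasible point, provided that*

*(i) the data are smooth, and $m=1$ or $n\le2$ or $n+m\le5$; or*

*(ii) the data are analytic, and $m=1$ or $n\le2$ or $n+m\le6$.*

*In all other dimensions there is a single constraint, smooth in case (i) and polynomial in case (ii), and a linear objective, such that for every $b\in[0,1]$ the problem has a John point which is not a KKT point.*

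The index sets in the counterexamples are regions between a box and the graph of a Lipschitz function.

Let $\dim_H$ and $\dim_P$ denote Hausdorff and packing dimension.

**Theorem 1.3.** *For smooth data and $d=\min\{m-1,\dim_PY\}$ we have*

$$\dim_H\mathcal K\le\tfrac12\max_{0\le k\le n}\min\{kd,\;n-k\}.$$

*If $n\ge4$ and $\dim_PY<2/(n-3)$, then $\mathcal K$ is a null set. For given $n$ and $m$, the largest possible value of $\dim_H\mathcal K$ is*

- *$0$, if $n=1$ or $m=1$,*
- *$1/2$, if $n=2$ and $m\ge2$, or if $(n,m)=(3,2)$,*
- *$1$, otherwise,*

*and it is attained with polynomial data.*

Theorem 1.2 contains Ferry's measure zero theorem. It shows that this theorem extends to every analytic $g$ on $\mathbb R^3\times\mathbb R^3$, but not to every smooth one. The smooth and analytic cases of Theorem 1.2 differ at exactly two pairs, $(n,m)=(3,3)$ and $(4,2)$.

The proofs combine two estimates for KKT points supported on $k$ active indices. The first, with exponent $(n-k)/2$, adapts the approach of [9, 15]. It covers $n\le2$ in Theorem 1.2, a case we do not claim as new. The second, with exponent $k(m-1)/2$, is the main new step. It eliminates the decision variables and multipliers without any nondegeneracy assumption, by a decomposition in the manner of Morse [13]. The counterexamples use sums of Cantor sets, an idea from the classical examples [22, 10], and distribute the summands over several active indices.

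Chapter 2 collects the background. Chapter 3 proves the positive results and Chapter 4 their sharpness. Chapter 5 gives a consequence for the algorithms of [19] and the discretization theorem. Chapter 6 contains final remarks.

## 2 Background

Norms are Euclidean. The letter $C$ denotes constants which may change from line to line.

### 2.1 Stationarity conditions

For a feasible point $x$ let $Y_0(x)=\{y\in Y\mid g(x,y)=0\}$. The point is a *John point* if

$$\kappa\nabla f(x)+\sum_{i=1}^k\lambda_i\nabla_xg(x,y^i)=0 \tag{2.1}$$

for some $y^i\in Y_0(x)$ and non-negative multipliers which are not all zero. It is a *KKT point* if $\kappa=1$ is possible.

EMFCQ holds at $x$ if some vector has negative inner product with all $\nabla_xg(x,y)$, $y\in Y_0(x)$. These gradients form a compact set. By separation, EMFCQ fails exactly when their convex hull contains zero.

**Definition 2.1.1.** *For $0\le k\le n$ let $A_k$ be the set of tuples $a=(x,\lambda,y^1,\dots,y^k)$ such that $x$ is feasible, $y^i\in Y_0(x)$, $\lambda_i>0$, equation (2.1) holds with $\kappa=1$, and the vectors $\nabla_xg(x,y^i)$ are linearly independent. Put $\mathcal K_k=\{f(x)\mid a\in A_k\}$.*

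Carathéodory's theorem for cones gives $\mathcal K=\mathcal K_0\cup\dots\cup\mathcal K_n$.

### 2.2 Quadratically flat functions

Let $\mathcal H^s$ be the $s$-dimensional Hausdorff outer measure. On the line, $\mathcal H^1$ is Lebesgue outer measure. We use two standard facts, cf. [4]. First, $\mathcal H^s$ is continuous along increasing unions of arbitrary sets. Second, if $d'>\dim_PY$, then $Y$ is a countable union of sets each of which can be covered by $O(\delta^{-d'})$ sets of diameter $\delta$ as $\delta\to0$.

Call $u:E\to\mathbb R$ *quadratically flat* if $|u(a)-u(b)|\le C\|a-b\|^2$ for all $a,b\in E$. The following lemma is the density argument behind the borderline case of Sard's theorem, cf. [3].

**Lemma 2.2.1.** *Let $e\ge1$, let $E\subset\mathbb R^e$ be bounded and let $u$ be quadratically flat on $E$. Then $\mathcal H^{e/2}(u(E))=0$.*

*Proof.* Extending $u$ by continuity, we may assume that $E$ is compact. The points of $E$ which are not Lebesgue density points can be covered by cubes $Q_j$ with $\sum_j(\operatorname{diam}Q_j)^e$ arbitrarily small. Since $\operatorname{diam}u(E\cap Q_j)\le C(\operatorname{diam}Q_j)^2$, the image of these points is $\mathcal H^{e/2}$-null.

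Let $a$ be a density point and $N\in\mathbb N$. If $b\in E$ and $\rho=\|b-a\|$ is small enough, then each ball of radius $\rho/N$ around $a+j(b-a)/N$, $0<j<N$, meets $E$. So $a$ and $b$ are joined in $E$ by $N$ steps of length at most $3\rho/N$, and

$$|u(b)-u(a)|\le 9C\|b-a\|^2/N. \tag{2.2}$$

Let $E_l$ be the set of $a\in E$ for which (2.2) holds for all $b\in E$ with $\|b-a\|\le1/l$. Cover $E_l$ by $O(\delta^{-e})$ cubes of diameter $\delta\le1/l$ and let $\delta\to0$. This gives $\mathcal H^{e/2}(u(E_l))\le C'N^{-e/2}$, with $C'$ independent of $l$ and $N$. The sets $E_l$ increase with $l$ and their union contains all density points. Let first $l\to\infty$ and then $N\to\infty$. □

## 3 The size of the set of KKT values

We estimate $\mathcal K_k$ twice. Both estimates use the fact that, for two tuples $a,a'\in A_k$, the point of one satisfies the constraints indexed by the other:

$$g(x',y^i)\le0=g(x,y^i),\qquad g(x,y'^i)\le0=g(x,y^i). \tag{3.1}$$

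Every open cover of a subset of Euclidean space has a countable subcover. We may therefore always work near a given tuple.

### 3.1 The upper level estimate

**Lemma 3.1.1.** *For $k<n$ we have $\mathcal H^{(n-k)/2}(\mathcal K_k)=0$. The set $\mathcal K_n$ is countable.*

*Proof.* Let $a,a'\in A_k$ lie in a small neighborhood of $a^0\in A_k$. Put $\xi=x'-x$. Let $G_i$, $G_i'$ and $G_i^0$ be the vectors $\nabla_xg$ belonging to the $i$-th index of $a$, $a'$ and $a^0$. The first inequality in (3.1), Taylor's theorem and symmetry give

$$\langle G_i,\xi\rangle\le C\|\xi\|^2,\qquad \langle G_i',\xi\rangle\ge-C\|\xi\|^2. \tag{3.2}$$

By (2.1),

$$f(x')-f(x)\ge-\sum_i\lambda_i\langle G_i,\xi\rangle-C\|\xi\|^2\ge-C\|\xi\|^2.$$

Exchanging $a$ and $a'$ yields $|f(x')-f(x)|\le C\|\xi\|^2$.

Both $G_i$ and $G_i'$ are close to $G_i^0$. Hence (3.2) implies $|\langle G_i^0,\xi\rangle|\le\theta\|\xi\|$, where $\theta$ tends to zero with the size of the neighborhood. Let $P$ be the orthogonal projection onto the orthogonal complement of $G_1^0,\dots,G_k^0$. It has rank $n-k$. For small $\theta$ we obtain $\|\xi-P\xi\|\le\|\xi\|/2$, and thus $\|\xi\|\le2\|P\xi\|$.

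On this neighborhood, $f(x)$ is therefore a quadratically flat function of $Px$. For $k<n$ Lemma 2.2.1 applies. For $k=n$ the function is constant. □

### 3.2 The lower level estimate

We now want to control the value by the indices alone. The KKT system may be degenerate, so it need not determine $x$ and $\lambda$ from the indices. The next lemma replaces the implicit function theorem.

**Lemma 3.2.1.** *Let $F$ be smooth on an open set $\Omega\subset\mathbb R^N$ with points $a=(w,\eta)$. Put $\Sigma=\{a\in\Omega\mid\nabla_wF(a)=0\}$ and let $r\in\mathbb N$. Then $\Sigma$ is a countable union of bounded sets $S$, each with a constant $C$ such that*

$$\big|F(a')-F(a)-\langle\nabla_\eta F(a),\eta'-\eta\rangle\big|\le C\|\eta'-\eta\|^2+C\|a'-a\|^r \tag{3.3}$$

*for all $a,a'\in S$. If $F$ is analytic, the last term can be omitted. The block $\eta$ is allowed to be empty.*

*Proof.* We show by induction on $q$ that $\Sigma\cap W$ has such a decomposition for every $q$-dimensional embedded submanifold $W\subset\Omega$. In the analytic case all manifolds and charts are analytic. For $q=0$ use single points. The case $W=\Omega$ is the lemma.

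Let $q\ge1$ and fix $\rho\in\{0,\dots,q\}$. Let $Z$ be the set of points of $\Sigma\cap W$ at which the differential of $\eta|_W$ has rank $\rho$. It suffices to decompose $Z$ near one of its points.

Choose $\rho$ components of $\eta$ whose differentials on $W$ are independent at that point, and call them $s$. Complete them to a chart $(s,t)$ of $W$ onto an open box. Let $Q$ be a smaller compact box around the point. We regard $F$ and $\eta$ as functions of $(s,t)$.

The Jacobian of $\eta$ contains the rows $(I_\rho,0)$. On $Z$ it has rank $\rho$, so $\partial_t\eta=0$ there. Since $\nabla_wF=0$ on $Z$, the chain rule gives

$$\partial_tF=0,\qquad \partial_sF=(\nabla_\eta F)^T\partial_s\eta\qquad\text{on }Z. \tag{3.4}$$

Thus the map $H=(\partial_t\eta,\partial_tF)$ vanishes on $Z$. Let $S$ be the set of points of $Z\cap Q$ at which all partial derivatives of $H$, of all orders, vanish.

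At any other point of $Z\cap Q$, take a non-vanishing derivative of $H$ of least order. This order is at least one. Hence some derivative $h=\partial^\beta H_l$ of a component satisfies $h=0$ and $\nabla h\ne0$ at the point. The sets $\{h=0,\ \nabla h\ne0\}$ form a countable family of $(q-1)$-dimensional submanifolds, and the induction hypothesis applies to them.

It remains to prove (3.3) on $S$. Let $a,a'\in S$ have coordinates $(s,t)$ and $(s',t')$. On $Q$, distances in the chart and in $\mathbb R^N$ are comparable. Taylor expansion at $a$ shows that $\|H\|\le C\|a'-a\|^r$ on the segment from $(s',t)$ to $(s',t')$. Therefore

$$|F(s',t')-F(s',t)|+\|\eta(s',t')-\eta(s',t)\|\le C\|a'-a\|^r. \tag{3.5}$$

Taylor expansion in $s$ and (3.4) give

$$\big|F(s',t)-F(s,t)-\langle\nabla_\eta F(a),\eta(s',t)-\eta(s,t)\rangle\big|\le C\|s'-s\|^2.$$

Since $\|s'-s\|\le\|\eta'-\eta\|$, the two estimates imply (3.3).

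In the analytic case, $S\ne\emptyset$ forces $H$ to vanish on the whole box. The left-hand side of (3.5) is then zero. □

**Lemma 3.2.2.**

*(i) For smooth data and $d=\min\{m-1,\dim_PY\}$ we have $\dim_H\mathcal K_k\le kd/2$.*

*(ii) For analytic data, $\mathcal H^{k(m-1)/2}(\mathcal K_k)=0$ if $k(m-1)>0$, and $\mathcal K_k$ is countable otherwise.*

*Proof.* For $a\in A_k$ put $\nu_i=\nabla_yg(x,y^i)$. Split $A_k$ according to the set $I=\{i\mid\nu_i\ne0\}$, and fix $I$. Let $\eta=(y^i)_{i\in I}$, and let $w$ consist of $x$, $\lambda$ and the remaining indices. Consider

$$F(a)=f(x)+\sum_{i=1}^k\lambda_ig(x,y^i)$$

on $\mathbb R^n\times\mathbb R^k\times V^k\subset\mathbb R^N$. At the tuples under consideration, $F(a)=f(x)$ and $\nabla_wF(a)=0$. Indeed, the derivative in $x$ vanishes by (2.1), the derivative in $\lambda$ by activity, and the derivative in $y^i$, $i\notin I$, by the definition of $I$.

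Fix $r$. It suffices to treat a set $B$ of such tuples which lies in a small neighborhood of one such tuple $a^0$ and in one set $S$ from Lemma 3.2.1.

1. *Assertion: There is a projection $P$ of rank $|I|(m-1)$ with $\|\eta'-\eta\|\le2\|P(\eta'-\eta)\|$ for $a,a'\in B$.*

   Put $\zeta_i=y'^i-y^i$. The second inequality in (3.1) and symmetry give

   $$\langle\nu_i,\zeta_i\rangle\le C\|\zeta_i\|^2,\qquad\langle\nu_i',\zeta_i\rangle\ge-C\|\zeta_i\|^2. \tag{3.6}$$

   For $i\in I$, both $\nu_i$ and $\nu_i'$ are close to $\nu_i^0\ne0$. In a small enough neighborhood, the component of $\zeta_i$ along $\nu_i^0$ thus has length at most $\|\zeta_i\|/2$. Let $P$ act on the $i$-th block as the orthogonal projection onto $(\nu_i^0)^\perp$.

2. *Assertion: For $a,a'\in B$ we have*

   $$|f(x')-f(x)|\le C\|\eta'-\eta\|^2+C\|a'-a\|^r, \tag{3.7}$$

   *without the last term in the analytic case.*

   By (3.6),
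   $$\langle\nabla_\eta F(a),\eta'-\eta\rangle=\sum_{i\in I}\lambda_i\langle\nu_i,\zeta_i\rangle\le C\|\eta'-\eta\|^2.$$
   Together with (3.3) this bounds $f(x')-f(x)$ from above. Exchanging $a$ and $a'$ gives the lower bound.

3. *Assertion: Part (ii) holds.*

   By steps 1 and 2, on $B$ the value $f(x)$ is a quadratically flat function of $P\eta$. If $P$ has rank zero, this function is constant. Otherwise apply Lemma 2.2.1 with $e=|I|(m-1)\le k(m-1)$.

4. *Assertion: Part (i) holds.*

   Let $d'>d$. After a further countable splitting of $B$, its $\eta$-components can be covered by $O(\delta^{-kd'})$ sets of diameter $\delta$. This follows from step 1 if $d=m-1$, and from the property of $\dim_P$ recalled in Section 2.2 otherwise.

   The bounded set $B$ can also be covered by $O(\delta^{-2N/r})$ sets of diameter $\delta^{2/r}$. Intersect the two covers. By (3.7), $f$ varies by $O(\delta^2)$ on each intersection. The values on $B$ therefore have Hausdorff dimension at most $kd'/2+N/r$.

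   The same bound holds for the countable union $\mathcal K_k$. Now let $r\to\infty$ and $d'\downarrow d$. □

### 3.3 Sard results

**Theorem 3.3.1.** *The "if" parts of Theorem 1.1, the positive statements of Theorem 1.2, and the inequality and the null set statement of Theorem 1.3 hold.*

*Proof.* The inequality follows from Lemmata 3.1.1 and 3.2.2 (i).

By Lemma 3.1.1, $\mathcal K_k$ is null for $k\ge n-2$. Only $0\le k\le n-3$ remains. For these $k$, Lemma 3.2.2 (i) shows that $\mathcal K_k$ is null if $(n-3)d<2$. This proves the null set statement of Theorem 1.3. It also shows that $\mathcal K$ is null for smooth data whenever

$$(n-3)(m-1)<2. \tag{3.8}$$

For analytic data, Lemma 3.2.2 (ii) gives the same conclusion whenever

$$(n-3)(m-1)\le2. \tag{3.9}$$

Both conditions hold if $m=1$ or $n\le3$. Among the other pairs $(n,m)$, condition (3.8) admits only $(4,2)$, and (3.9) admits $(4,2)$, $(5,2)$ and $(4,3)$. These are the conditions of Theorem 1.1.

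We turn to Theorem 1.2. If EMFCQ fails at a feasible point, then a convex combination of at most $n+1$ active gradients vanishes. Let $\mathcal B_j$ be the set of $b$ for which this happens with positive total weight on the $j$-th constraint. If we require $\|x\|\le l$, $\|b\|\le l$ and total weight at least $1/l$, we obtain a compact set of right-hand sides. Hence $\mathcal B_j$ is $\sigma$-compact, and thus measurable.

Fix $b_i$ for all $i\ne j$. If $b\in\mathcal B_j$, divide the convex combination by the total weight of the $j$-th constraint. This shows that $b_j$ is a KKT value of

$$\min_{x,z}\ z\quad s.t.\quad g_j(x,y)\le z\ \ (y\in Y_j),\qquad g_i(x,y)\le b_i\ \ (y\in Y_i,\ i\ne j). \tag{3.10}$$

This problem has $n+1$ variables. Under the conditions of Theorem 1.2, its KKT values form a null set by the first part of the proof. By Fubini's theorem, every $\mathcal B_j$ is null. □

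## 4 Counterexamples

### 4.1 Functions on a Cantor set

Start from $[0,\frac12]$. At stage $j\ge1$ remove from each remaining interval its open middle part of length

$$\gamma_j=\frac{2^{-j}}{j(j+1)}.$$

The intervals left after stage $j$ have length $2^{-j-1}/(j+1)$. Let $\Gamma$ be the resulting Cantor set. Its points $t$ correspond to the sequences $\sigma\in\{0,1\}^{\mathbb N}$ of left and right choices. For an infinite set $J=\{\ell_1<\ell_2<\dots\}$ of positive integers define

$$\psi_J(t)=\sum_{j\ge1}\sigma_j2^{-\ell_j},\qquad t\in\Gamma.$$

If the sequences of $t$ and $t'$ first differ at position $j$, then

$$|t-t'|\ge\gamma_j,\qquad|\psi_J(t)-\psi_J(t')|\le2^{1-\ell_j}. \tag{4.1}$$

If $J_1,J_2,J_3$ partition the positive integers, binary expansion gives

$$\psi_{J_1}(\Gamma)+\psi_{J_2}(\Gamma)+\psi_{J_3}(\Gamma)=[0,1]. \tag{4.2}$$

**Lemma 4.1.1.**

*(i) There is a partition for which all three functions $\psi_{J_l}$ are quadratically flat.*

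*(ii) There is a partition for which $\psi_{J_1}$ and $\psi_{J_2}$ are quadratically flat, and $\psi_{J_3}$ extends to a function $\chi\in C^\infty(\mathbb R)$ with $\chi'=0$ on $\Gamma$. Moreover,*
$$\dim_H\psi_{J_1}(\Gamma)=\tfrac12,\qquad\dim_H\big(\psi_{J_1}(\Gamma)+\psi_{J_2}(\Gamma)\big)=1.$$

*Proof.* For (i) take the residue classes modulo 3. Then $\ell_j\ge3j-2$, so $2^{-\ell_j}/\gamma_j^2$ is bounded and (4.1) applies.

For (ii) let $J_3$ be the set of squares, and assign the non-squares alternately to $J_1$ and $J_2$. The $i$-th non-square is at least $i+\lfloor\sqrt i\rfloor$. For $J_1$ and $J_2$ this gives $\ell_j\ge2j+\sqrt j-2$, and again $2^{-\ell_j}/\gamma_j^2$ is bounded.

For $J_3$ we have $\ell_j=j^2$. Hence $|\psi_{J_3}(t)-\psi_{J_3}(t')|\le C_r|t-t'|^r$ for every $r$. By Whitney's extension theorem [21], a function on a compact set with this property has a smooth extension whose derivatives of positive order vanish on that set.

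Finally, the set of numbers whose binary digits vanish outside $J$ has Hausdorff dimension equal to the lower density of $J$, see [4, Chapter 1]. The densities of $J_1$ and $J_1\cup J_2$ are $\frac12$ and $1$. □

### 4.2 Reformulation as a semi-infinite constraint

Each active index can carry up to $m-1$ Cantor coordinates. Each further active index costs one additional variable.

**Lemma 4.2.1.** *Let $m\ge2$ and $1\le k\le q\le k(m-1)$. Let $\psi_1,\dots,\psi_q:\Gamma\to[0,1]$ be quadratically flat. Then there are a compact set $Y\subset\mathbb R^m$ and a polynomial $g(x,y)$, with $x=(u,z)\in\mathbb R^q\times\mathbb R^{k-1}$, such that the following holds. For each $u\in\Gamma^q$ and $b=\sum_l\psi_l(u_l)$ there is $z$ such that $(u,z)$ is a John point, but not a KKT point, of*

$$\min\ u_1\quad s.t.\quad g(x,y)\le b\quad\text{for all }y\in Y.$$

*Proof.* We first construct the index set. Divide $u_1,\dots,u_q$ into $k$ non-empty groups of at most $m-1$ coordinates. Define $t^i(u)\in\mathbb R^{m-1}$ by listing the $i$-th group, filling up with zeros, and adding $i$ to the first entry. Call this first entry $\xi_i(u)$.

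The sets $E_i=t^i(\Gamma^q)$ lie in $T=[0,k+1]^{m-1}$ and have mutual distance at least $\frac12$. On their union $E$ put

$$\Psi(t^i(u))=k\sum_{l\text{ in group }i}\psi_l(u_l).$$

This function is quadratically flat on each $E_i$. It is bounded and the $E_i$ are separated, so it is quadratically flat on $E$, with some constant $c_1$. The formula

$$\widetilde\Psi(t)=\min_{e\in E}\big(\Psi(e)+c_1\|t-e\|^2\big)$$

therefore defines a non-negative Lipschitz extension of $\Psi$ to $T$. Let

$$Y=\{y=(t,s)\in T\times\mathbb R\mid-1\le s\le\widetilde\Psi(t)\}.$$

Next we construct the constraint. Identify $\mathbb R^{k-1}$ with $\{z\in\mathbb R^k\mid\sum_iz_i=0\}$. Writing $\xi_i$ for $\xi_i(u)$, define the polynomials

$$\omega_i(\tau)=\prod_{j\ne i}(\tau-\xi_j),\qquad D(u)=\prod_{j}\omega_j(\xi_j)^3,$$

$$R(x,\tau)=\sum_{i=1}^kz_i\,\omega_i(\tau)^2\big(3\omega_i(\xi_i)-2\omega_i(\tau)\big)\prod_{j\ne i}\omega_j(\xi_j)^3.$$

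The derivative of $\omega_i^2(3\omega_i(\xi_i)-2\omega_i)$ is $6\omega_i\omega_i'(\omega_i(\xi_i)-\omega_i)$, which vanishes at every $\xi_j$. Hence, identically in $x$,

$$R(x,\xi_i(u))=z_iD(u),\qquad\partial_\tau R(x,\xi_i(u))=0. \tag{4.3}$$

With a constant $L$ to be chosen, put

$$g(x,y)=s+R(x,t_1)-L\prod_{i=1}^k\|t-t^i(u)\|^2.$$

For $u\in\Gamma^q$ write $t^i=t^i(u)$ and set

$$y^i=(t^i,\Psi(t^i)),\qquad z_i=\frac{b-\Psi(t^i)}{D(u)}.$$

The number $b$ is the mean of the values $\Psi(t^i)$, so $\sum_iz_i=0$. Since $|\xi_i-\xi_j|\ge\frac12$ for $i\ne j$, these vectors $z$ are well defined and uniformly bounded.

1. *Assertion: If $L$ is large enough, independently of $u\in\Gamma^q$, then $x=(u,z)$ is feasible and its active indices are exactly $y^1,\dots,y^k$.*

   By (4.3) we have $g(x,y^i)=b$. Let $(t,s)\in Y$, and let $t^i$ be nearest to $t$ among $t^1,\dots,t^k$. Then $\|t-t^j\|\ge\frac14$ for $j\ne i$. The definition of $\widetilde\Psi$, and Taylor's theorem with (4.3), give

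   $$\widetilde\Psi(t)\le\Psi(t^i)+c_1\|t-t^i\|^2,\qquad R(x,t_1)\le z_iD(u)+c_2\|t-t^i\|^2,$$

   with $c_2$ independent of $u$ and $t$. Thus

   $$g(x,y)\le b-\big(\widetilde\Psi(t)-s\big)-\big(16^{1-k}L-c_1-c_2\big)\|t-t^i\|^2.$$

   It suffices to take $L>16^{k-1}(c_1+c_2)$.

2. *Assertion: The point $x$ is a John point but not a KKT point.*

   The product term in $g$ has vanishing gradient at $t=t^i(u)$. Differentiating the first identity in (4.3) and using the second, we obtain

   $$\nabla_xg(x,y^i)=\nabla_x\big(z_iD(u)\big).$$

   These vectors sum to zero, because $\sum_iz_i$ vanishes identically. So (2.1) holds with $\kappa=0$.

   Suppose that (2.1) holds with $\kappa=1$. The objective does not depend on $z$, and $D(u)\ne0$. Hence the linear form $z\mapsto\sum_i\lambda_iz_i$ vanishes on $\{\sum_iz_i=0\}$, and all $\lambda_i$ are equal. Then the sum in (2.1) is zero, which contradicts $\nabla u_1\ne0$. □

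### 4.3 Sharpness results

**Theorem 4.3.1.** *The counterexamples asserted in Theorems 1.1 and 1.2 exist, and the dimensions listed in Theorem 1.3 are attained with polynomial data.*

*Proof.* We may always add variables on which the data do not depend. It therefore suffices to treat the smallest $n$ for each $m\ge2$.

For a polynomial constraint, apply Lemma 4.2.1 to the three functions of Lemma 4.1.1 (i), with $q=3$ and $k=\lceil3/(m-1)\rceil$. This uses $k+2$ variables.

For a smooth constraint, apply Lemma 4.2.1 to the first two functions of Lemma 4.1.1 (ii), with $q=2$ and $k=\lceil2/(m-1)\rceil$. Then add $\chi(v)$ to $g$, where $v$ is a new variable. For $v\in\Gamma$ this raises the constraint by $\psi_{J_3}(v)$ and contributes nothing to its gradient. Both assertions in the proof of Lemma 4.2.1 thus persist for the raised right-hand side. Again there are $k+2$ variables.

In both cases (4.2) shows that every $b\in[0,1]$ occurs. The numbers of variables are as follows.

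| | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| smooth $g$ | 4 | 3 | 3 |
| polynomial $g$ | 5 | 4 | 3 |

These are the smallest values of $n$ outside the ranges in Theorem 1.2, which completes its proof.

At each of the constructed points a convex combination of active gradients vanishes. Hence every $b\in[0,1]$ is a KKT value of the epigraph problem (3.10) with $p=1$. That problem has a linear objective and one more variable. This completes the proof of Theorem 1.1.

The inequality in Theorem 1.3, together with $\dim_H\mathcal K\le1$, gives the listed values as upper bounds. To attain them, use the epigraph problem for Lemma 4.2.1 with the functions of Lemma 4.1.1 (ii). The choice $q=k=1$ gives dimension $\frac12$ for $n=2$ and $m\ge2$. The choice $q=2$ gives dimension $1$, with $k=1$ for $n=3$ and $m\ge3$, and with $k=2$ for $(n,m)=(4,2)$. □

## 5 Consequences for feasible point methods

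In this chapter $V=\mathbb R^m$.

### 5.1 The stopping test

Consider the constraint $g\le b$. Up to constant factors in the tolerances, the stopping test of [19, Definition 3.2.1] provides a feasible point $x$, indices $y^1,\dots,y^{n+1}$ and non-negative multipliers $(\kappa,\lambda)$ with sum one, such that

$$\Big\|\kappa\nabla f(x)+\sum_i\lambda_i\nabla_xg(x,y^i)\Big\|\le\epsilon,\qquad\lambda_i|g(x,y^i)-b|\le\epsilon,\qquad\operatorname{dist}(y^i,Y)\le\epsilon. \tag{5.1}$$

**Corollary 5.1.1.** *Let $X\subset\mathbb R^n$ be compact and let (i) or (ii) of Theorem 1.2 hold. For almost every $b$ there are $\kappa_0,\epsilon_0>0$ such that (5.1), with feasible $x\in X$ and $\epsilon\le\epsilon_0$, implies $\kappa\ge\kappa_0$. In all other dimensions this can fail for every $b\in[0,1]$.*

*Proof.* Choose $b$ such that EMFCQ holds at every feasible point. If the claim were false, there would be a sequence satisfying (5.1) with $\epsilon\to0$ and $\kappa\to0$. By compactness a subsequence converges. Its limit is a feasible point at which a convex combination of active gradients vanishes, a contradiction. The last statement follows from Theorem 4.3.1. □

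Dividing (5.1) by $\kappa$ shows that, in the stated dimensions, the accepted points are approximate KKT points with bounded multipliers.

### 5.2 Discretization of the index set

The one-sided inequality (3.6) also has a quantitative use, valid in all dimensions. The error of a discretization is in general of first order in the mesh size. Still [20] obtained second order under regularity assumptions on $Y$ and on the boundary points of the grid. We show that no regularity is needed if the points are chosen as nearest points to a net outside $Y$. This device goes back to Dudley's approximation of convex bodies [6].

Fix $\alpha>0$ and $\Lambda>\alpha\operatorname{diam}Y$. Let $\mathcal G$ be the class of functions $h\in C^1(\mathbb R^m)$ whose gradient is $\alpha$-Lipschitz on $\operatorname{conv}Y$ and has norm at most $\Lambda$ on $Y$. Let $N(\epsilon)$ be the least cardinality of a set $P\subset Y$ with

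$$\max_Yh\le\max_Ph+\epsilon\qquad\text{for all }h\in\mathcal G.$$

If $g(x,\cdot)\in\mathcal G$, then the finitely many constraints $g(x,c)\le-\epsilon$, $c\in P$, imply that $x$ is feasible. They are satisfied whenever $\max_Yg(x,\cdot)\le-\epsilon$.

Let $\mathcal N(r)$ be the least number of closed balls of radius $r$, centered in $Y$, that cover $Y$.

**Theorem 5.2.1.** *Let $Y$ be any non-empty compact set, $\theta\in(0,1)$ and $r=\sqrt{2\epsilon/\alpha}$. Then, as $\epsilon\to0$,*

$$\mathcal N(r)\le N(\epsilon)\le\mathcal N\big((1-\theta)r\big)+o(\epsilon^{-m/2}).$$

*In particular $N(\epsilon)=O(\epsilon^{-m/2})$, and this order is exact if $Y$ has positive volume.*

*Proof.* The lower bound follows from the functions $h=-\frac\alpha2\|\cdot-y\|^2$, $y\in Y$.

For the upper bound let $y$ maximize $h\in\mathcal G$ on $Y$. Put $v=\nabla h(y)/\alpha$, so that $\|v\|\le\varrho:=\Lambda/\alpha$. For $c\in Y$ we have

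$$h(c)\ge h(y)-\tfrac\alpha2\ell(c),\qquad\ell(c):=\|c-y\|^2-2\langle v,c-y\rangle.$$

We need a point $c\in P$ with $\ell(c)\le r^2$. Maximality of $y$ gives $\ell\ge0$ on $Y$. Hence $d_Y(y+\mu v)=\mu\|v\|$ for $0\le\mu\le1$, where $d_Y$ is the distance to $Y$.

Let $0<\mu\le\frac12$ and $\|z-y-\mu v\|\le\delta$, and let $c$ be a point of $Y$ nearest to $z$. With $e=c-y$, the inequality $\|c-z\|\le\|y-z\|$ yields $\|e\|^2\le2\mu\langle v,e\rangle+2\delta\|e\|$. Therefore

$$\mu\,\ell(c)\le2\delta\|e\|-(1-\mu)\|e\|^2\le2\delta^2. \tag{5.2}$$

Choose $\tau\in(0,\varrho/2)$ such that $\{d_Y=\tau\}$ has volume zero. This excludes at most countably many values. Let $P$ be the union of the following three sets, which do not depend on $h$.

- $P_1$ consists of the centers of a minimal cover of $Y$ with radius $(1-\theta)r$. If $\|v\|\le\theta r$, some $c\in P_1$ satisfies $\ell(c)\le(\|c-y\|+\|v\|)^2\le r^2$.
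- $P_2$ contains a nearest point in $Y$ for each point of a maximal $\delta_2$-separated subset of $\{\theta r/2\le d_Y\le\tau\}$, where $\delta_2=\theta r/2$. If $\theta r<\|v\|\le2\tau$, then (5.2) with $\mu=\frac12$ gives $\ell(c)\le r^2$ for some $c\in P_2$.
- $P_3$ is built in the same way from $\{d_Y=\tau\}$, with $\delta_3=r\sqrt{\tau/(2\varrho)}$. If $\|v\|>2\tau$, then (5.2) with $\mu=\tau/\|v\|$ gives $\ell(c)\le r^2$ for some $c\in P_3$.

Comparing volumes of disjoint balls, we obtain

$$|P_2|\le C_m\delta_2^{-m}\operatorname{vol}\{0<d_Y\le\tau+r\},\qquad|P_3|\le C_m\delta_3^{-m}\operatorname{vol}\{|d_Y-\tau|\le\delta_3\}.$$

For fixed $\tau$ the second bound is $o(r^{-m})$. Hence

$$\limsup_{r\to0}\,r^m\big(N(\epsilon)-\mathcal N((1-\theta)r)\big)\le C_m(2/\theta)^m\operatorname{vol}\{0<d_Y\le\tau\}.$$

The right-hand side tends to zero with $\tau$. □

Outer approximations by axis-parallel boxes cannot reach this order uniformly over $\mathcal G$ when $m\ge3$. Let $Y$ be the unit ball. Accuracy $\epsilon$ for all linear functions in $\mathcal G$ forces the boxes into the ball of radius $1+\epsilon/\Lambda$. Consider the part of the unit sphere where all coordinates are at least $1/(2\sqrt m)$. If two of its points lie in one box, so does their coordinatewise maximum, and this forces their distance to be $O(\epsilon)$. At least a constant times $\epsilon^{-(m-1)}$ boxes are thus needed. This comparison concerns uniform approximation, not the local refinement used in [19].

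## 6 Final remarks

Arbitrary index sets do not worsen the order $\epsilon^{-m/2}$ of the best discretization, although our construction requires nearest points in $Y$. They do change the theory of stationary points. By (3.8) and (3.9), the KKT values always form a null set exactly when $(n-3)(m-1)<2$ for smooth data, and exactly when $(n-3)(m-1)\le2$ for analytic data.

Every compact set is the zero set of a non-negative smooth function. The counterexamples can therefore be written with a $C^\infty$ description of $Y$, and smoothness of that description alone does not help. They concern points accepted by the stopping test. We do not claim that a particular algorithm converges to them.

Two questions remain open. We have not determined the least finite order of differentiability for which the smooth results hold. We also do not know whether the threshold $2/(n-3)$ for the packing dimension in Theorem 1.3 is optimal for large $n$.
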